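# The Price of an Unknown Monotone Link in Nonlinear Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification ensembles reduce dimension by cutting the response into binary labels and fitting a classifier to each. Their error bounds require the function class to approximate the link as well as the sufficient predictor. We determine what it costs to learn the predictor alone. Suppose that each label probability is an arbitrary nondecreasing function of a score computed from the predictor, and that pairwise comparisons by scores have VC dimension $V$. We judge a predictor by the mean squared error with which it can reproduce these probabilities. From $n$ observations with Huber contamination $\varepsilon\le 1/2$, we attain the error
$$V/n+\sqrt V\,n^{-5/6}+\varepsilon$$
up to logarithms, for every design and without smoothness assumptions. All three terms are unavoidable for linear predictors under a Gaussian design, and the first two also for shallow ReLU networks in the plane. Fitting the link and the predictor jointly by least squares can incur error $n^{-2/3}$ with only two candidates. Our estimator is a tournament of quadratic programs; we claim computational efficiency only for finite classes.

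## 1. Introduction

Sufficient dimension reduction (SDR) looks for a map $\boldsymbol f_0:\mathbb R^p\to\mathbb R^d$ such that
$$Y\perp\!\!\!\perp X\mid \boldsymbol f_0(X). \tag{1}$$
Since Li (1991), much of its appeal has been that a linear $\boldsymbol f_0$ can be found without estimating the *link*, the way in which the law of $Y$ depends on $\boldsymbol f_0(X)$. Lee et al. (2013) formulated the nonlinear problem through $\sigma$-fields. Principal support vector machines (Li et al., 2011) approach both problems by binary classification.

Chen et al. (2025) introduced deep principal support vector machines (DPSVM). They prove that the population classifier $f^*$ is a function of $\boldsymbol f_0(X)$. For a VC class, they bound the excess objective by a term of order $V/n$, up to a logarithm, plus the uniform error in approximating $f^*$. Since $f^*$ is the link composed with $\boldsymbol f_0$, this bound need not tend to zero even when the class contains $\boldsymbol f_0$. Regularity conditions that involve the link also underlie the rates of Chen et al. (2024), Tang & Li (2024), Xu et al. (2025) and Choi et al. (2026). Can a sufficient predictor be learned at the rate of its own class? Horowitz & Mammen (2007) raised the analogous question for components of nested regression models.

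The closest results concern the monotone single-index model. There, least squares estimates the regression function with squared error $n^{-2/3}$ under conditions on the design (Balabdaoui et al., 2019a). This is the best bound we know for our problem without smoothness. Root-$n$ estimators of the index need smoothness (Han, 1987; Sherman, 1993; Balabdaoui et al., 2019b), and Isotron-type guarantees need a Lipschitz link (Kalai & Sastry, 2009). Saidi & Kuchibhotla (2026) allow links of locally bounded variation and obtain a nonparametric rate for the index direction.

We answer the question when each label probability is monotone in some score of $\boldsymbol f_0(X)$. This covers additive models with arbitrary noise, transformed location–scale models, and all three simulation models of Chen et al. (2025). Our contributions are as follows.

1. We construct a $d$-dimensional predictor whose insufficiency is $V/n+\sqrt V n^{-5/6}+\varepsilon$ up to logarithms. Here $V$ is the VC dimension of comparisons by scores, and the contamination level $\varepsilon\le1/2$ is unknown. The design is arbitrary and the link may be discontinuous.

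2. We prove matching lower bounds for linear predictors and, without contamination, for shallow networks. For these classes an unknown monotone link is free, up to logarithms, when $V\ge n^{1/3}$. Below that threshold the rate is the geometric mean of the parametric rate $V/n$ and the isotonic rate $n^{-2/3}$.

3. We show that joint least squares over link and predictor can miss this rate by a polynomial factor. This is the DPSVM objective when its penalty satisfies $\lambda\ge1/2$.

**Notations:** $C$ and $c$ are positive absolute constants. For $v,w\in\mathbb R^n$, put $\langle v,w\rangle_n=n^{-1}\sum_iv_iw_i$ and $\|v\|_n^2=\langle v,v\rangle_n$. The set of nondecreasing functions $\mathbb R\to[0,1]$ is $\mathcal G$. We take $n\ge2$ and assume the usual measurability of suprema over function classes.

## 2. Preliminaries

### 2.1. Nonlinear SDR

Let $Z^1,\dots,Z^h$ be $[0,1]$-valued functions of $Y$, called labels, and put $\eta_r(X)=E(Z^r\mid X)$. The response may lie in any space. After rescaling, both the "left versus right" and the "one versus another" labels of Li et al. (2011) are included. The information about the labels that a predictor $\boldsymbol f$ discards is
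$$\Delta^\sigma(\boldsymbol f)=\max_r E\{\eta_r(X)-E(Z^r\mid \boldsymbol f(X))\}^2 .$$
This depends only on $\sigma(\boldsymbol f(X))$. For real $Y$ and the family of all labels $I(Y>y)$, it vanishes exactly when $\boldsymbol f$ is sufficient. It then also dominates the numerator of the conditional dependence coefficient of Azadkia & Chatterjee (2021).

Any injective map makes $\Delta^\sigma$ zero, so we ask for more: the information should be readable from the predictor. Let $\mathcal F$ be a class of maps $\mathbb R^p\to\mathbb R^d$, and let $\mathcal H$ be a class of *heads* $\mathbb R^d\to\mathbb R$. The main choices are the identity when $d=1$, and linear heads, which play the role of the normal vectors of a support vector machine. Define the *insufficiency*
$$\Delta(\boldsymbol f)=\max_r\ \inf_{u\in\mathcal H,\,g\in\mathcal G}E\{\eta_r(X)-g(u(\boldsymbol f(X)))\}^2\ \ge\ \Delta^\sigma(\boldsymbol f) \tag{2}$$
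and the approximation error
$$a=\inf_{\boldsymbol f\in\mathcal F}\ \max_r\ \inf_{u\in\mathcal H,\,g\in\mathcal G}E|\eta_r(X)-g(u(\boldsymbol f(X)))|. \tag{3}$$
The roughness of a monotone link does not enter $a$.

### 2.2. Deep neural networks and order dimension

The *scores* are the members of $\mathcal S=\{u\circ\boldsymbol f:u\in\mathcal H,\boldsymbol f\in\mathcal F\}$. As in ranking theory (Clémençon et al., 2008), we measure their complexity by the VC dimension of the sets
$$\{(x,x'):s(x)>s(x')\},\qquad s\in\mathcal S.$$
We call this the *order dimension*, and let $V\ge1$ be a known upper bound for it. By Sauer's lemma, $\mathcal S$ induces at most $m^{2V}$ weak orders on $m$ points.

For linear scores, $V=p$. For a finite class, one can take $V=\max(1,\log_2|\mathcal S|)$. For ReLU networks with $W$ parameters, depth $\mathcal L$ and linear heads, $s(x)-s(x')$ is a network with $O(W)$ parameters. Hence $V=O(W\mathcal L\log W)$ by the VC bound of Bartlett et al. (2019). This is the same bound as in the analysis of DPSVM.

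## 3. Motivation and Methodology

### 3.1. Comparing orders instead of fitting links

For a binary label $Z$ and $\widetilde Y=2Z-1$, the DPSVM objective can be written as
$$L=E\{\lambda G^2+(1-\widetilde YG)_+\},\qquad G=f(X)-Ef(X)-t.$$
Clipping $G$ to $[-1,1]$ does not increase $L$. On that range, $L=\lambda E\{G-\widetilde Y/(2\lambda)\}^2+\text{const}$. For $\lambda\ge1/2$ the objective is therefore least squares. The smallest excess objective among monotone functions of a score $s$ is then $\lambda^{-1}\inf_gE\{\eta(X)-g(s(X))\}^2$, the quantity in (2).

Some restriction on the link is necessary. Let $X$ be uniform on $[0,1]^2$, and let $Y$ be a random zero–one step function of one coordinate, with far more than $n^2$ steps. The sample does not reveal which coordinate matters, and the wrong one has $\Delta^\sigma$ close to $1/4$.

Monotonicity helps for the following reason. Let a vector $v$ be nondecreasing along a score $s$, and let $v\circ\pi$ be its rearrangement along another score $s'$. Then $\|v-v\circ\pi\|_n^2$ bounds the empirical loss from using $s'$. *The signs of $v-v\circ\pi$ are determined by the two orders and do not depend on the link.* A confidence band for $v$ thus bounds this quadratic loss by a linear functional of $v$. The coefficients inherit the width $n^{-1/3}$ of the band, and linear functionals can be tested uniformly over $\mathcal S$ with precision $\sqrt{V/n}$. The product is the new term in the rate.

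### 3.2. Sample estimation

Split $2n$ observations into halves $\mathscr D_1$ and $\mathscr D_2$. For $\delta\in(0,1)$, put
$$\ell=\log(4hn/\delta),\qquad \kappa^2=\{2V\log(2n)+\ell\}/n.$$
Attach an independent uniform variable $U_i$ to each observation. Let $\prec_s$ be the lexicographic order of $(s(X),U)$, so that the sample almost surely has no ties.

1. **Bands.** Fix $r$ and $s$, and list all $2n$ observations in the order $\prec_s$. For a block $I$ of consecutive observations, let $n_I$ be the number that belong to $\mathscr D_1$, and let $\bar Z_I$ be their mean label. Ignoring blocks with $n_I=0$, set
$$b_i^+=1\wedge\min_{I\text{ starts at }i}\Big(\bar Z_I+\sqrt{\ell/n_I}\Big),\qquad b_i^-=0\vee\max_{I\text{ ends at }i}\Big(\bar Z_I-\sqrt{\ell/n_I}\Big).$$

2. **Weights.** Index $\mathscr D_2$ by $1,\dots,n$. For another score $s'$, let $\pi(i)$ be the observation whose $s$-rank in $\mathscr D_2$ equals the $s'$-rank of $i$. Set
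$$\psi_i=\begin{cases}(b_i^+-b^-_{\pi(i)})_+,&\pi(i)\prec_s i,\\ -(b^+_{\pi(i)}-b_i^-)_+,& i\prec_s\pi(i),\\ 0,&\pi(i)=i.\end{cases}$$

3. **Challenge.** Let $A_k$ and $A_k'$ be the top $k$ observations of $\mathscr D_2$ under $s$ and $s'$. Let $\varphi\in\mathbb R^n$ minimize $\|\varphi\|_n$ subject to $\|\varphi\|_\infty\le2$, $\sum_i\varphi_i=0$ and
$$\sum_{A_k'}\varphi_i\le0,\qquad \sum_{A_k}\varphi_i\ge\sum_{A_k}\psi_i-\sum_{A_k'}\psi_i\qquad(1\le k<n). \tag{4}$$
This program is feasible by Lemma B.1. The evidence of $s$ against $s'$ is
$$R_r(s,s')=\langle\varphi,Z^r\rangle_n-\kappa\|\varphi\|_n.$$

4. **Selection.** Return
$$\hat{\boldsymbol f}\in\operatorname*{argmin}_{\boldsymbol f\in\mathcal F}\ \max_r\ \min_{u\in\mathcal H}\ \max_{s\in\mathcal S}R_r(s,u\circ\boldsymbol f). \tag{5}$$

Only finitely many orders occur, so all these extrema are attained.

Estimation by tournaments goes back to Le Cam (1973) and Birgé (1983), and linear tests between convex hypotheses are studied by Goldenshluger et al. (2015). The bands follow Dümbgen (2003) and Yang & Barber (2019). Feasibility rests on the contraction property of rearrangement (Lorentz, 1953; Chernozhukov et al., 2009). The new ingredient is the linearization in steps 2 and 3.

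## 4. Theoretical Results

The first result makes no assumption on the law of $(X,Y)$.

**Theorem 4.1.** *With probability at least $1-5\delta$, the estimator (5) satisfies*
$$\Delta(\hat{\boldsymbol f})\le C\big\{\kappa^2+\kappa(\ell/n)^{1/3}+a\big\}.$$

To control sufficiency for a real response itself, we use all its cutting points. Let $\Delta_{\rm all}$ be (2) with the maximum replaced by the supremum over the labels $I(Y>y)$, $y\in\mathbb R$.

**Assumption 4.2.** There is $\boldsymbol f_0\in\mathcal F$ such that, for each $y$, $P(Y>y\mid X)=g_y(u_y(\boldsymbol f_0(X)))$ for some $u_y\in\mathcal H$ and $g_y\in\mathcal G$.

Appendix A.1 gives examples.

**Corollary 4.3.** *Let $P$ satisfy Assumption 4.2. Draw $3n$ observations from $(1-\varepsilon)P+\varepsilon Q$, where $\varepsilon\le1/2$ and $Q$ is arbitrary. Use the last $n$ responses $Y_j'$ to define the labels $I(Y>Y_j')$ and $I(Y\ge Y_j')$, and apply (5) to the other observations with $\delta=1/n$. Then, with the loss computed under $P$,*
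$$E\Delta_{\rm all}(\hat{\boldsymbol f})\le C\Big\{\frac{V\log n}{n}+\sqrt V\Big(\frac{\log n}{n}\Big)^{5/6}+\varepsilon\Big\}.$$

Both $X$ and $Y$ may be contaminated, and the estimator does not use $\varepsilon$. The next theorem shows that the rate cannot be improved beyond logarithms.

**Theorem 4.4.** *Let $Y\in\{0,1\}$ be the only label, let $d=1$, and let the head be the identity. The infima below are over all real-valued predictors $\hat f$ built from $n$ observations, whether or not they belong to $\mathcal F$.*

*1. Let $2\le p\le n$, $X\sim N(0,I_p)$ and $P(Y=1\mid X)=g(\beta^\top X)$, with $\|\beta\|_2=1$ and $g\in\mathcal G$. Under contamination $\varepsilon\le1/2$,*
$$\inf_{\hat f}\sup_{\beta,g,Q}E\Delta(\hat f)\ge c\big(p/n+\sqrt p\,n^{-5/6}+\varepsilon\big).$$
*The same bound holds for $\Delta^\sigma$ if $\hat f$ is required to be linear.*

*2. Let $1\le q\le n$, and let $\mathcal F$ consist of the ReLU networks on $\mathbb R^2$ with one hidden layer of width $2q+1$, so that $V=O(q\log 2q)$. Over the laws satisfying Assumption 4.2, without contamination,*
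$$\inf_{\hat f}\sup_PE\Delta(\hat f)\ge c\big(q/n+\sqrt q\,n^{-5/6}\big).$$

The difficult link is a staircase with $n^{1/3}$ randomly placed steps. The steps cannot be located well enough to estimate $\beta$ to an angle below $\sqrt{p/n}$. Yet they turn an angle $\vartheta$ into a loss of order $\vartheta n^{-1/3}+\vartheta^2$, whereas a Lipschitz link would give at most $\vartheta^2$.

Finally, (5) cannot be replaced by empirical risk minimization.

**Proposition 4.5.** *For each large $n$ there are two real predictors $f_1,f_2$ and a law with binary $Y$ such that $\Delta(f_1)=0$ and $\Delta^\sigma(f_2)\ge cn^{-2/3}$, while minimizing $\sum_{i\le n}\{Y_i-g(f(X_i))\}^2$ over $f\in\{f_1,f_2\}$ and $g\in\mathcal G$ selects $f_2$ with probability tending to one.*

## 5. Conclusions and Limitations

For monotone links, the worst-case cost of learning a sufficient predictor from a class of order dimension $V\le n$ is $V/n+\sqrt Vn^{-5/6}+\varepsilon$, up to logarithms. Binary labels suffice to attain it, provided that they are used to compare orders.

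The gain over the isotonic rate occurs only when $V$ is below $n^{1/3}$. This includes linear SDR in low dimension, networks of fixed size, and selection among large networks trained on separate data. For infinite classes, (5) is a global optimization, and we give neither an efficient algorithm nor experiments. The dimension $d$ is prescribed, and the guarantee concerns sufficiency, not minimality. The lower bounds concern the stated classes; other classes with the same $V$ can be easier. The exact logarithmic factors remain open.

# A. Additional materials

## A.1. Illustrative examples

In both examples the noise $\xi$ is independent of $X$ and has an arbitrary law.

**Example 1.** Let $Y=\Gamma(f_0(X),\xi)$, where $f_0\in\mathcal F$ and $\Gamma$ is nondecreasing in its first argument. Assumption 4.2 holds with $d=1$ and the identity head. The simulation models of Chen et al. (2025) have this form, including their random multiplication of the response by ten.

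**Example 2.** Let $Y=\Gamma(\mu(X)+\sigma(X)\xi)$, where $\sigma>0$ and $\Gamma$ is nondecreasing. Each $P(Y>y\mid X)$ is a nondecreasing function of $\{\mu(X)-c_y\}/\sigma(X)$ for some constant $c_y$. Assumption 4.2 holds with $d=2$ and linear heads whenever $(\mu/\sigma,1/\sigma)\in\mathcal F$.

## A.2. Computational complexity

One challenge needs $O(n^2)$ operations for the bands, and one convex quadratic program with $n$ variables and $O(n)$ constraints. For finite $\mathcal F$ and $\mathcal H$, (5) needs at most $h|\mathcal S|^2$ challenges.

# B. Proofs

Let $\mathcal M_s\subset\mathbb R^n$ be the cone of vectors on $\mathscr D_2$ that are nondecreasing along $\prec_s$. Given $s$ and $s'$, put $Tv=v-v\circ\pi$. If $v\in\mathcal M_s$, then $v\circ\pi\in\mathcal M_{s'}$.

**Lemma B.1.** *The program in step 3 is feasible. Its solution satisfies $\|\varphi\|_n\le2\|\psi\|_n$ and*
$$\langle\varphi,v\rangle_n\ge\langle\psi,Tv\rangle_n\quad(v\in\mathcal M_s),\qquad \langle\varphi,v'\rangle_n\le0\quad(v'\in\mathcal M_{s'}). \tag{6}$$

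*Proof.* The cone $\mathcal M_s$ is generated by $\pm\mathbf 1$ and the indicators $\mathbf 1_{A_k}$, and $T\mathbf 1_{A_k}=\mathbf 1_{A_k}-\mathbf 1_{A_k'}$. So (6) is equivalent to (4) together with $\sum_i\varphi_i=0$.

Let $K=\{z:\|z\|_n\le\|\psi\|_n,\ \|z\|_\infty\le1\}$, which contains $\psi$. The function $\nu(w)=\max_{z\in K}\langle z,w\rangle_n$ is a permutation-invariant seminorm.

Take $v\in\mathcal M_s$ and $v'\in\mathcal M_{s'}$. Sort $v$ along $\prec_{s'}$ by repeatedly swapping entries with $i\prec_{s'}j$ and $v_i>v_j$. A swap replaces $v_i-v_i'$ and $v_j-v_j'$ by two numbers that lie between them and have the same sum. The new difference vector is thus a convex combination of the old one and its transposition, and $\nu$ does not increase. Hence $\nu(v\circ\pi-v')\le\nu(v-v')$, and
$$\langle\psi,Tv\rangle_n\le\nu(v-v')+\nu(v'-v\circ\pi)\le2\nu(v-v').$$
Equivalently,
$$\inf_{v\in\mathcal M_s,\,v'\in\mathcal M_{s'}}\ \max_{z\in2K}\big\{\langle z,v-v'\rangle_n-\langle\psi,Tv\rangle_n\big\}\ge0.$$
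The expression is affine in $z$ and in $(v,v')$, and $2K$ is compact and convex. By the minimax theorem, a single $z\in2K$ makes it nonnegative for all $(v,v')$. Taking $v'=0$ and then $v=0$ shows that $z$ satisfies (6). So $z$ is feasible, and $\|\varphi\|_n\le\|z\|_n\le2\|\psi\|_n$. $\square$

For the upper bound, fix $\boldsymbol f^\circ\in\mathcal F$, heads $u_r$ and links $g_r$ that attain (3) within $1/n$. Write
$$s_r=u_r\circ\boldsymbol f^\circ,\qquad v^r=g_r\circ s_r,\qquad e^r=\eta_r-v^r,\qquad \xi^r=Z^r-\eta_r(X),$$
and $\alpha=\max_rn^{-1}\sum_{i\in\mathscr D_1\cup\mathscr D_2}|e^r(X_i)|$.

**Lemma B.2.** *With probability at least $1-2\delta$, the following holds for every $r$. There are nonnegative vectors $\omega$ and $M$ such that the bands for $(r,s_r)$ satisfy, coordinatewise,*
$$-M\le b^+-v^r\le\omega+M,\qquad -M\le v^r-b^-\le\omega+M,$$
*with $\|\omega\|_n\le C(\ell/n)^{1/3}$ and $\|M\|_n^2\le C\alpha$.*

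*Proof.* Drop $r$, and number all $2n$ observations along $\prec_{s_r}$. The positions of $\mathscr D_1$ form a uniformly random subset of size $n$. Consider two events:

(i) Every block with $|I|\ge16\ell$ has $n_I\ge|I|/4$.

(ii) In every block with $n_I\ge1$, the mean of $\xi$ over $I\cap\mathscr D_1$ is at most $\sqrt{\ell/n_I}$ in absolute value.

Apply Hoeffding's inequality, for sampling without replacement in (i) and conditionally on the design in (ii). A given block fails either requirement with probability at most $2e^{-2\ell}$. There are at most $3n^2$ blocks for each of the $h$ labels, so each event holds for all labels with probability at least $1-\delta$.

Let $M_i$ be 16 times the largest mean of $|e|$ over a block starting or ending at $i$. The Hardy–Littlewood maximal inequality and $|e|\le1$ give $\sum_iM_i^2\le C\sum_ie_i^2\le Cn\alpha$. Extend $v$ by $v_i=0$ for $i<1$ and $v_i=1$ for $i>2n$, and put
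$$\omega_i=1\wedge\inf_{m\ge1}\big\{v_{i+m}-v_{i-m}+4\sqrt{\ell/m}\big\}.$$

Consider the term of $b_i^+$ that belongs to a block $I$. If $n_I<\ell$, it exceeds 1. Otherwise $n_I\ge|I|/16$, either trivially or by (i), and (ii) shows that the term is at least $v_i-M_i$. Thus $b_i^+\ge v_i-M_i$.

The block of length $m\ge16\ell$ starting at $i$ gives
$$b_i^+\le v_{i+m}+M_i+4\sqrt{\ell/m}.$$
This inequality is trivial if $m<16\ell$ or the block runs past $2n$. Hence $b_i^+-v_i\le\omega_i+M_i$. The lower band is symmetric.

For $y\in(0,1)$, take $m=\lceil64\ell/y^2\rceil$. If $\omega_i>y$, then $v_{i+m}-v_{i-m}>y/2$. These increments sum to at most $2m$, so at most $4m/y\le C\ell/y^3$ indices have $\omega_i>y$. Therefore
$$\frac1n\sum_i\omega_i^2\le\int_0^12y\min\Big(2,\frac{C\ell}{ny^3}\Big)dy\le C(\ell/n)^{2/3}.\qquad\square$$

The next lemma passes from the sample to the population without paying for the entropy of $\mathcal G$.

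**Lemma B.3.** *With probability at least $1-\delta$, for all $s,s'\in\mathcal S$ and all $[0,1]$-valued functions $v,v'$ of $(X,U)$ that are nondecreasing along $\prec_s$ and $\prec_{s'}$ respectively,*
$$E(v-v')^2\le2\|v-v'\|_n^2+C\kappa^2.$$

*Proof.* Pointwise,
$$(v-v')^2=2\iint_{0<y<z<1}\{I(v>z,\,v'\le y)+I(v'>z,\,v\le y)\}\,dy\,dz.$$
Each event here is a difference of two upper sets. The class of these differences has growth function $\Pi(m)\le\{(m+1)m^{2V}\}^2$. The Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) implies that, with probability at least $1-\delta$, every set $B$ in the class satisfies
$$P(B)\le2P_n(B)+4n^{-1}\log\{4\Pi(2n)/\delta\}. \tag{7}$$
The last term is at most $C\kappa^2$. Integrate over $y$ and $z$. $\square$

**Proof of Theorem 4.1.**

**Step 1: Concentration.** Condition on all $(X_i,U_i)$ and on the responses in $\mathscr D_1$. For each $r$, the vector $\varphi$ is then determined by the two orders induced on the $2n$ points, so it takes at most $(2n)^{4V}$ values. By Hoeffding's inequality, outside an event of probability $2h(2n)^{4V}e^{-2n\kappa^2}\le\delta$,
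$$|\langle\varphi,\xi^r\rangle_n|\le\kappa\|\varphi\|_n\quad\text{in every challenge.} \tag{8}$$
Bernstein's inequality gives $\alpha\le C(a+\ell/n)$ with probability at least $1-\delta$. We work on these two events and those of Lemmas B.2 and B.3.

**Step 2: The comparator survives every challenge.** We have $Z^r=v^r+e^r+\xi^r$ and $v^r\in\mathcal M_{s_r}$. The second inequality in (6), the bound $\|\varphi\|_\infty\le2$ and (8) give $R_r(s,s_r)\le2\alpha$ for all $s$ and $r$. So the minimum in (5) is at most $2\alpha$. In particular, for each $r$ there is a score $\hat s=u\circ\hat{\boldsymbol f}$ with
$$R_r(s_r,\hat s)\le2\alpha. \tag{9}$$

**Step 3: Surviving forces a small loss.** Consider the challenge in (9). Put $v=v^r$ and $D=\|Tv\|_n$. Since $v\in\mathcal M_{s_r}$, we have $\psi_i(Tv)_i=|\psi_i|\,|(Tv)_i|$. Lemma B.2 gives
$$|(Tv)_i|-M_i-M_{\pi(i)}\le|\psi_i|\le|(Tv)_i|+(\omega+M)_i+(\omega+M)_{\pi(i)}.$$
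Since $\pi$ is a permutation, it follows that
$$\langle\psi,Tv\rangle_n\ge D^2-2\|M\|_nD,\qquad \|\psi\|_n\le D+2\|\omega\|_n+2\|M\|_n.$$
By Lemma B.1 and (8), $R_r(s_r,\hat s)\ge\langle\psi,Tv\rangle_n-2\alpha-4\kappa\|\psi\|_n$. Together with (9), this yields
$$D^2\le4\alpha+C\sqrt\alpha\,D+C\kappa\{D+(\ell/n)^{1/3}+\sqrt\alpha\}.$$
Hence $D^2\le C\{\alpha+\kappa^2+\kappa(\ell/n)^{1/3}\}$.

**Step 4: Final result.** Extend $v\circ\pi$ to a $[0,1]$-valued function $v'$ of $(\hat s(X),U)$ that is lexicographically nondecreasing. Lemma B.3 gives $E(v-v')^2\le2D^2+C\kappa^2$. Averaging $v'$ over $U$ produces $g\circ\hat s$ with $g\in\mathcal G$. By Jensen's inequality this does not increase the error, because $v$ depends only on $X$. Finally, $E(\eta_r-v)^2\le E|e^r|\le a+1/n$. The triangle inequality completes the proof. $\square$

**Proof of Corollary 4.3.** Let $P'=(1-\varepsilon)P+\varepsilon Q$, and condition on the last $n$ responses.

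For a label $Z=I(Y>y)$, put $v=g_y\circ u_y\circ\boldsymbol f_0$, so that $E_P(Z\mid X)=v$. For a label $Z=I(Y\ge y)$, use the function belonging to a slightly smaller cutting point, chosen so that $E_P|E_P(Z\mid X)-v|\le1/n$. In both cases,
$$E_{P'}|E_{P'}(Z\mid X)-v|=\sup_{|b|\le1}E_{P'}\{b(X)(Z-v(X))\}\le\varepsilon+1/n.$$
So $a\le\varepsilon+1/n$ under $P'$. Since $P\le2P'$, the same display shows that $\Delta$ under $P$ is at most $C$ times the sum of $\varepsilon+1/n$ and $\Delta$ under $P'$.

For each $y$, one of the $2n$ labels differs from $I(Y>y)$ only on an interval containing no $Y_j'$. Apply (7) to intervals. With probability at least $1-1/n$, every such interval has $P'$-probability, and hence $P$-probability, at most $C\log n/n$. On this event $\Delta_{\rm all}\le2\Delta+C\log n/n$. Now apply Theorem 4.1 under $P'$ with $h=2n$, and use $\Delta_{\rm all}\le1$ on the exceptional events. $\square$

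For the lower bound, put $N=\lceil n^{1/3}\rceil$ and $\theta=c_0/\sqrt n$. Let $J_1,\dots,J_N$ be independent, with $J_k$ uniform on the middle half of $I_k=((k-1)/N,k/N]$. Define the random staircase
$$g_J(z)=\frac14+\frac1{2N}\#\{k:z>J_k\}.$$

**Lemma B.4.** *Let $(S,\zeta)$ be a function of $X$. Suppose that $E\zeta^2\le1$, that $S$ has conditional density at most 1 given $\zeta$, and that $P\{\theta|\zeta|\ge1/(4N)\}\le1/(8n)$. Let $\tau$ be an independent uniform sign, and let $P(Y=1\mid X)=g_J(S+\tau\theta\zeta)$. If $c_0$ is a small enough absolute constant, then for each $k_0$, any guess of $\tau$ from $n$ observations and $J_{k_0}$ errs with probability at least $1/4$.*

*Proof.* Condition on the design and on $J_{k_0}$. With probability at least $7/8$, all $\theta|\zeta_i|<1/(4N)$; we work on this event. The law of $Y_i$ then depends only on $(\tau,J_k)$ if $S_i\in I_k$, and on neither $\tau$ nor $J$ if $S_i\notin(0,1]$. So the Kullback–Leibler divergence between $\tau=1$ and $\tau=-1$ is a sum over segments.

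Fix a segment $k$ containing $n_k$ observations. Put
$$\gamma=\frac{(2N)^{-2}}{3/16},\qquad B(z)=\{i:S_i\in I_k,\ |S_i-z|\le\theta|\zeta_i|\}.$$
Given $J_k=z$, let $P_{\tau,z}$ be the law of the labels in this segment, with success probabilities $p_i^{\tau,z}$. These probabilities take two values in $[1/4,3/4]$ that differ by $1/(2N)$. They depend on $\tau$ only for $i\in B(z)$.

Suppose $k\ne k_0$. Let $z,z',z''$ be independent copies of $J_k$, and put $\bar P_\tau=E_zP_{\tau,z}$ and $p_i''=p_i^{-1,z''}$. Jensen's inequality gives $1/\bar P_{-1}\le E_{z''}(1/P_{-1,z''})$. Expanding the square in the $\chi^2$ divergence therefore gives
$$\chi^2(\bar P_1\|\bar P_{-1})\le E_{z,z',z''}\sum_{\tau,\tau'=\pm1}\tau\tau'\prod_i\Big\{1+\frac{(p_i^{\tau,z}-p_i'')(p_i^{\tau',z'}-p_i'')}{p_i''(1-p_i'')}\Big\}.$$
Interpolate $p_i^{\tau,z}$ and $p_i^{\tau',z'}$ linearly between the two signs, with parameters in $[0,1]$. The alternating sum is then the integral of the mixed derivative of the product.

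Each factor lies in $[1,1+\gamma]$. Its two first derivatives and its mixed derivative are bounded by $\gamma$ in absolute value, and vanish outside $B(z)$, $B(z')$ and $B(z)\cap B(z')$ respectively. So the sum is at most
$$e^{\gamma n_k}\big\{\gamma|B(z)\cap B(z')|+\gamma^2|B(z)||B(z')|\big\}.$$
We have $P_z\{i\in B(z)\}\le4N\theta|\zeta_i|$. Averaging over $z,z'$ and applying Cauchy–Schwarz to the second term gives
$$\chi^2(\bar P_1\|\bar P_{-1})\le16\gamma N^2\theta^2e^{2\gamma n_k}\sum_{S_i\in I_k}\zeta_i^2.$$
Now $P(S\in I_k\mid\zeta)\le1/N$, $\gamma N^2=4/3$ and $\gamma n/N\le4/3$. The expectation of this bound over the design is thus at most
$$C\theta^2\,\frac nN\,e^{2\gamma}\Big(1+\frac{e^{2\gamma}-1}N\Big)^{n-1}\le\frac{Cc_0^2}N.$$

Segment $k_0$ contributes at most $\gamma|B(J_{k_0})|$ to the divergence, with expectation at most $2\gamma n\theta\le Cc_0$. The total expected divergence on our event is therefore at most $Cc_0$. By Pinsker's inequality, the total variation distance is at most $1/8+C\sqrt{c_0}\le1/2$. $\square$

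**Proof of Theorem 4.4.**

**Step 1: Hypotheses.** Let $\tau$ be uniform on $\{\pm1\}^q$, and let $P(Y=1\mid X)=g_J(s_\tau(X))$.

For part 1, take $q=p-1$ and $s_\tau(x)=\beta_\tau^\top x$, with $\beta_\tau=(\sqrt{1-q\theta^2},\theta\tau)$.

For part 2, assume first that $q\le n^{1/3}$. Let $X$ be uniform on $[0,1]\times\{\pm1,\dots,\pm q\}$, and take
$$s_\tau(x)=x_1+\theta\sqrt q\,\operatorname{sign}(x_2)\,\tau_{|x_2|}.$$
By piecewise linear interpolation, this agrees on the support of $X$ with a network of width $2q+1$.

Given the signs other than $\tau_j$, we can write $s_\tau=S+\tau_j\theta\zeta$. Here $\zeta=X_{j+1}$ in part 1, and $\zeta=\sqrt q\operatorname{sign}(X_2)I(|X_2|=j)$ in part 2. Since $N\le2n^{1/3}$, Lemma B.4 applies in both cases for small $c_0$. Hence any estimate $\hat\tau$ based on the data and a single $J_k$ has expected Hamming error
$$EH(\hat\tau,\tau)\ge q/4. \tag{10}$$

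Put $G_k(\tau)=\{x:s_\tau(x)>J_k\}$. Its probability does not depend on $\tau$, and
$$P\{G_k(\tau)\triangle G_k(\tau')\}\ge c\,\theta H(\tau,\tau')/\sqrt q. \tag{11}$$
In part 2, the left side equals $2\theta H/\sqrt q$. In part 1, we use Sheppard's formula: for standard normal $\Xi,\Xi'$ with correlation $\cos\vartheta$, $0\le\vartheta\le\pi/2$, and $z\in[0,1]$,
$$P\{I(\Xi>z)\ne I(\Xi'>z)\}=\frac1\pi\int_0^\vartheta e^{-z^2/(1+\cos t)}dt\ge\frac{\vartheta}{\pi e}. \tag{12}$$
The angle between $\beta_\tau$ and $\beta_{\tau'}$ is acute and at least $2\theta\sqrt H\ge2\theta H/\sqrt q$, which proves (11).

**Step 2: Arbitrary predictors.** Let $d_k(\tau)$ be the infimum of $P\{G_k(\tau)\triangle B\}$ over the upper level sets $B$ of $\hat f$. These sets are nested, so $P(B\triangle B')=|P(B)-P(B')|$ for any two of them. It follows that
$$P\{G_k(\tau)\triangle G_k(\tau')\}\le2d_k(\tau)+2d_k(\tau'). \tag{13}$$
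A minimizer of $d_k$ depends only on the data and $J_k$. So (10), (11) and (13) give $Ed_k(\tau)\ge c\theta\sqrt q$.

For $g\in\mathcal G$, put $B_k=\{g\circ\hat f>1/4+(k-1/2)/(2N)\}$, and let $K(x)$ count the $k$ with $x\in G_k(\tau)\triangle B_k$. Then
$$|g_J\circ s_\tau-g\circ\hat f|\ge K/(4N),\qquad E_XK\ge\sum_kd_k(\tau).$$
Since $K$ is a nonnegative integer, $E_XK^2\ge\max\{E_XK,(E_XK)^2\}$. Take the infimum over $g$, then expectations, and apply Jensen's inequality:
$$E\Delta(\hat f)\ge c\big(\theta\sqrt q/N+\theta^2q\big)\ge c\big(\sqrt q\,n^{-5/6}+q/n\big). \tag{14}$$

**Step 3: The loss $\Delta^\sigma$.** In part 1, let $\hat f(x)=\hat\beta^\top x$. We may assume $\|\hat\beta\|_2=1$. Let $\Xi,\Xi'$ be conditionally independent copies of $\beta_\tau^\top X$ given $\hat\beta^\top X$. Then
$$\Delta^\sigma(\hat f)=\tfrac12E\{g_J(\Xi)-g_J(\Xi')\}^2.$$
Their correlation is $\cos\vartheta=(\beta_\tau^\top\hat\beta)^2$, so $\vartheta\ge\min_\pm\|\beta_\tau\pm\hat\beta\|_2/\sqrt2$. Round $\hat\beta$ to the nearest $\pm\beta_{\hat\tau}$. The triangle inequality and (10) give $E\vartheta\ge c\theta\sqrt q$. By (12), the number $K$ of steps between $\Xi$ and $\Xi'$ has conditional mean at least $cN\vartheta$. As in Step 2, (14) follows for $\Delta^\sigma$.

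**Step 4: Remaining cases.** For the term $\varepsilon$, take $g(z)=I(z>0)$ and two directions at angle $\pi\varepsilon/2$. The two laws have total variation distance $\varepsilon/2$. Laws at distance at most $\varepsilon/(1-\varepsilon)$ have a common $\varepsilon$-contamination (Chen et al., 2018). Under that contamination, the arguments of Steps 2 and 3, with a single step of height one, show that the two risks sum to at least $c\varepsilon$.

In part 2 with $q>n^{1/3}$, it suffices to prove the bound $cq/n$. Keep $X_2$ as above, set $X_1=0$, and take
$$P(Y=1\mid X)=1/2+b\operatorname{sign}(X_2)\tau_{|X_2|},\qquad b=c_0\sqrt{q/n}.$$
Flipping one sign gives divergence at most $Cc_0^2$, so each sign is misjudged with probability at least $1/4$. Each pair $\{j,-j\}$ that $\hat f$ ties or orders wrongly adds at least $b^2/q$ to $\Delta$. Hence $E\Delta(\hat f)\ge b^2/4$. $\square$

**Proof of Proposition 4.5.** Let $m=\lfloor c_1n^{1/3}\rfloor$ for a small constant $c_1$, and put $b=\sqrt{m/n}$ and $\mu_j=0.4+0.2j/m$. Let $X=(j,x,x')$ be uniform on $\{1,\dots,m\}\times\{\pm1\}^2$. Set
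$$P(Y=1\mid X)=\mu_j+bxI(j\le m/100),$$
$$f_1=j+\tfrac14xI(j\le m/100),\qquad f_2=j+\tfrac14x'.$$
For small $c_1$ we have $b\le0.1/m$, so $\Delta(f_1)=0$. Also $\Delta^\sigma(f_2)=b^2\lfloor m/100\rfloor/m\ge cn^{-2/3}$.

Define the *gain* of a fit as the amount by which it lowers the residual sum of squares of the fit $\mu_j$. Condition on a design in which every point is observed $\{1+o(1)\}n/(4m)$ times; such designs have probability tending to one.

The predictor $f_1$ has at most $1.01m$ level sets. The gain on a level set with $n'$ observations is at most $\{\sum(Y_i-\mu_j)\}^2/n'$. The sum of these bounds has mean at most
$$1.01m/4+\{1+o(1)\}b^2n/100\le0.27m.$$

For $f_2$, keep the fit $\mu_j$ when $j\le m/100$. For the other $j$, use $\mu_j+z_{x'}\sqrt{2m/n}$, where
$$-\Lambda\le z_{-1}\le z_1\le\Lambda,\qquad \Lambda=0.07c_1^{-3/2}.$$
The shifts are at most $0.1/m$, so all these fits are nondecreasing in $f_2$. By the central limit theorem and bounded fourth moments, the best gain for a given $j$ has mean
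$$E\max_z\{2\sigma_jz^\top\Xi-\|z\|_2^2\}+o(1),$$
uniformly in $j$. Here $\Xi\sim N(0,I_2)$ and $\sigma_j^2=\mu_j(1-\mu_j)\in[0.24,0.25]$. As $\Lambda\to\infty$, the maximum increases to the squared norm of the projection of $\sigma_j\Xi$ on a half-plane, whose mean is $3\sigma_j^2/2$. For small $c_1$ and large $n$, the total mean gain is therefore at least $0.99\cdot0.24\cdot1.4\,m>0.33m$.

Each of the two sums has $O(m)$ conditionally independent terms with bounded variance. By Chebyshev's inequality, the gain of $f_2$ exceeds that of $f_1$ with probability tending to one. $\square$
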